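# Optimal crossover in particle filters with auxiliary Markov transition

Claude

*Autonomous unpublished manuscript*

## Approximation threshold and population size for independent Gaussian motions

**Abstract**

Cuillery and Le Gland have added a crossover step to the auxiliary particle filter. Their variance-optimal design requires, for each ancestor, the best of the $N^T$ ways to recombine $N$ particles over $T$ targets, and the only method offered for finding it is exhaustive search. This work determines how far that can be improved, for one filtering step with targets that move independently according to invertible linear Gaussian models. Posterior independence is not assumed. The *loss* of a recombination is the logarithm of its second moment, relative to that of the optimal auxiliary transition kernel.

If the likelihood is log-concave, then rounding the optimal kernel target by target has at most twice the optimal loss. The factor 2 is best possible, already for two particles and scalar targets: any smaller factor is NP-hard to achieve, and requires exponentially many queries to a black-box likelihood. Without log-concavity, every constant factor requires exponentially many queries. Even for a linear Gaussian system, it is NP-hard to secure any fixed fraction of the logarithmic gain of optimal crossover over the auxiliary particle filter.

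These lower bounds concern the worst case. For particles sampled from the exact filter of a nondegenerate linear Gaussian system with statistically identical targets, the loss is $T\,N^{-1/\alpha+o(1)}$ up to an additive $O(\log N)$, with an explicit exponent $\alpha$.

**Keywords:** particle filtering, crossover, multitarget tracking, optimal design, hardness of approximation, random quantization

## 1 Introduction

A particle filter for a hidden Markov model with transition density $q_k(x,x')$ and likelihood function $g_k(x')$ holds, at time $k-1$, particles $\xi^1,\dots,\xi^N$ with weights $w^1,\dots,w^N$. Its next task is to approximate the distribution

$$\mu(dx')\propto g_k(x')\sum_{a=1}^N w^a\,q_k(\xi^a,x')\,dx' ,$$

together with its normalizing constant. The auxiliary particle filter of Pitt and Shephard [12] draws an ancestor $a$ with some probability $\lambda^a$ and moves it. Cuillery and Le Gland [8] let the move start from another point $z_a$, and compensate with the weight

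$$g_k(x')\;\frac{w^a}{\lambda^a}\;\frac{q_k(\xi^a,x')}{q_k(z_a,x')} .$$

This weight is an unbiased estimator of the normalizing constant. For the best choice $\lambda^a\propto w^a u_a(z_a)$, its second moment is

$$M=\Big[\sum_{a=1}^N w^a\,u_a(z_a)\Big]^2\qquad\text{with}\qquad u_a(z)^2=\int g_k(x')^2\,\frac{q_k(\xi^a,x')^2}{q_k(z,x')}\,dx' . \tag{1}$$

Minimizing the variance thus amounts to minimizing $u_a$ separately for each ancestor. Taking $z_a=\xi^a$ gives the auxiliary particle filter, and leaving $z_a$ free gives the *optimal kernel* [8, Proposition 4.3]. When the state consists of $T$ targets, *crossover* restricts $z_a$ to the *shuffles*

$$(\xi^{c_1}_1,\dots,\xi^{c_T}_T),\qquad c_1,\dots,c_T\in\{1,\dots,N\},$$

in which every target has its own parent. The best shuffle is at least as good as the ancestor, and it is asserted that only exhaustive search can find it [8, Proposition 5.5, Remarks 5.6 and 5.7]. Two questions are left open. How close to the best shuffle can an efficient algorithm get? How many particles are needed before the best shuffle competes with the optimal kernel?

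Parents are chosen target by target by Yi et al. [18] and Úbeda-Medina et al. [16], under a posterior independence approximation. Pieces of particles are also recombined by Rebeschini and van Handel [14] and by Crucinio and Johansen [7]. These works do not address the minimization of (1). The main finding here is that, for independent linear Gaussian motions and a log-concave likelihood, choosing parents target by target has the best worst-case guarantee of any efficient method, however dependent the posterior is. The dependence should only be used to compute the optimal kernel, which tells each target where its parent ought to be.

Several ingredients come from elsewhere. Strong convexity of the variance under a Gaussian mean shift is used by Jourdain and Lelong [11], and its logarithmic form is [8, Proposition A.2]. Rounding a continuous minimizer is classical for closest point problems, see Babai [1], and exact least squares over binary vectors is NP-hard, see Verdú [17]. The reduction below adapts that of Briët, Regev and Saket [5] for the little Grothendieck problem, which builds on Guruswami et al. [10]; see Brieden [3] for related hardness over polytopes. The query bounds hide a cap of a ball, a device familiar from oracle problems for convex bodies [4]. The rate $N^{-2/d}$ of random quantization is classical [9].

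Section 2 fixes the assumptions on the motion, which hold throughout, and defines the loss. The other sections prove the following.

- For a log-concave likelihood, rounding has at most twice the optimal loss (Section 3).
- The factor 2 cannot be reduced and log-concavity cannot be dropped. For a black-box likelihood, exhaustive search is indeed needed to minimize $u_a$ within a constant factor (Section 4).
- For a linear Gaussian system, the hardness factor tends to 2 as the dimension of a target grows, and no fixed fraction of the gain from crossover can be guaranteed efficiently (Section 5).
- For typical particles in a nondegenerate linear Gaussian system, the loss decays as an explicit power of $N$ (Section 6).

All results concern a single step, and compare designs with the optimal kernel. They do not imply that any of these filters avoids weight collapse, which affects even the optimal proposal, see Snyder et al. [15].

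## 2 Basics on optimal crossover

The state space is $E=(\mathbb R^d)^T$, of dimension $n=dT$. The motion is

$$X_k=F_kX_{k-1}+W_k,\qquad W_k\sim\mathcal N(0,\Sigma_k),$$

where $F_k$ and $\Sigma_k$ are invertible and block diagonal, with one block per target. The likelihood $g=g_k$ is bounded, nonnegative and not almost everywhere zero. It need not factor over targets.

Replace $x'$ by $\Sigma_k^{-1/2}x'$, and every starting point $z$ by $\Sigma_k^{-1/2}F_kz$. These maps act target by target, so they preserve shuffles, and they preserve log-concavity. From now on, therefore,

$$q_k(z,x)=\phi(x-z),$$

where $\phi$ is the density of the standard Gaussian measure $\gamma$ on $E$. Completing the square in (1) gives

$$u_a(z)^2=e^{|z-\xi^a|^2}\,(g^2*\phi)(2\xi^a-z). \tag{2}$$

**Lemma 2.1** *The function $u_a$ has a unique minimizer $z_a^{\bullet\bullet}$. The loss*

$$\ell_a(z)=\log\frac{u_a(z)^2}{u_a(z_a^{\bullet\bullet})^2}$$

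*satisfies $\ell_a(z)\ge\frac12|z-z_a^{\bullet\bullet}|^2$. If $g$ is log-concave, then also $\ell_a(z)\le|z-z_a^{\bullet\bullet}|^2$.*

PROOF. The Hessian of $\log(g^2*\phi)$ at $y$ is $C(y)-I$, where $C(y)$ is the covariance matrix of the density proportional to $g(x)^2\phi(x-y)$. By (2), the Hessian of $\log u_a^2$ is at least $I$, which is the bound of [8, Proposition A.2]. If $g$ is log-concave, then so is $g^2*\phi$, because convolution preserves log-concavity (Prékopa [13]). The Hessian of $\log u_a^2$ is then at most $2I$. Taylor's formula at the minimizer gives both inequalities. □

Write $\ell_a^\bullet$ and $u_a^\bullet$ for the minima of $\ell_a$ and $u_a$ over all shuffles. Write $M^\bullet$ and $M^{\bullet\bullet}$ for the values of (1) under optimal crossover and under the optimal kernel.

**Definition 2.2** An instance of the *crossover problem* consists of the particles, an ancestor $a$, the likelihood and the point $z_a^{\bullet\bullet}$. An algorithm *achieves the factor* $r$ if it returns a shuffle $z$ with $\ell_a(z)\le r\,\ell_a^\bullet$.

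**Remark 2.3** Including $z_a^{\bullet\bullet}$ in the input separates the combinatorial problem from the convex one, which is the subject of [8, Section 6]. In all the hard instances below, $z_a^{\bullet\bullet}=0$. If $w^a=1$, then $M=u_a(z_a)^2$, so the lower bounds also apply to the complete criterion (1).

## 3 Crossover by rounding

Let $z_a^\circ$ be a shuffle nearest to $z_a^{\bullet\bullet}$. It is found one target at a time, and its distance $\Delta_a$ to $z_a^{\bullet\bullet}$ is given by

$$\Delta_a^2=\sum_{t=1}^T\min_{1\le c\le N}|\xi_t^c-z^{\bullet\bullet}_{a,t}|^2 .$$

The resulting filter is Algorithm 1. Rounding costs $O(NdT)$ operations per ancestor.

> **Algorithm 1: Particle filter with rounded crossover**
>
> **input:** $(\xi^1,\dots,\xi^N)$, $(w^1,\dots,w^N)$, $g$
>
> **for** $a=1,\dots,N$ **do**
> - compute $z_a^{\bullet\bullet}$
> - for each $t$, let $z^\circ_{a,t}$ be the point nearest to $z^{\bullet\bullet}_{a,t}$ among $\xi_t^1,\dots,\xi_t^N$
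> - set $\lambda^a\propto w^a u_a(z_a^\circ)$
>
> **for** $i=1,\dots,N$ **do**
> - draw $a$ from $\lambda$, and $x^i$ from $\mathcal N(z_a^\circ,I)$
> - give $x^i$ the weight $g(x^i)\,w^a\,\phi(x^i-\xi^a)\,/\,[\lambda^a\,\phi(x^i-z_a^\circ)]$
>
> **output:** $(x^1,\dots,x^N)$ with normalized weights

**Proposition 3.1** *If $g$ is log-concave, then for every population and every ancestor*

$$\tfrac12\Delta_a^2\le\ell_a^\bullet\le\ell_a(z_a^\circ)\le\Delta_a^2 . \tag{3}$$

*In particular, rounding achieves the factor 2. If a point within distance $\delta$ of $z_a^{\bullet\bullet}$ is rounded instead, then the loss is at most $(\sqrt{2\ell_a^\bullet}+2\delta)^2$.*

PROOF. Every shuffle is at distance at least $\Delta_a$ from $z_a^{\bullet\bullet}$, with equality for $z_a^\circ$, so (3) follows from Lemma 2.1. The approximate point is within $\Delta_a+\delta$ of some shuffle. Its rounding is therefore within $\Delta_a+2\delta$ of $z_a^{\bullet\bullet}$, and $\Delta_a^2\le2\ell_a^\bullet$. □

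**Remark 3.2** The guarantee holds ancestor by ancestor. For the second moment $M^\circ$ of Algorithm 1, it yields $M^\circ\le M^\bullet\exp(\max_a\ell_a^\bullet)$.

**Remark 3.3** The combinatorial difficulty is due to the variance criterion. Let $p_a$ be the density proportional to $g(x)\phi(x-\xi^a)$, with mean $\bar x_a$. The Kullback–Leibler divergence of $p_a$ with respect to $\mathcal N(z,I)$, the criterion suggested by Chatterjee and Diaconis [6], equals $\frac12|z-\bar x_a|^2$ plus a constant. For that criterion, rounding $\bar x_a$ is exactly optimal, whatever the likelihood.

## 4 Optimality of the factor 2

The hard likelihoods in this section are built from convex bodies.

**Lemma 4.1** *Let $K=-K$ be a convex body containing $[-1/\lambda,1/\lambda]^n$, where $0<\lambda\le1$, and consider the log-concave likelihood*

$$g(x)=e^{-\langle\xi^a,x\rangle}\,1_K(x). \tag{4}$$

*Then $z_a^{\bullet\bullet}=0$, and*

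1. *if $z\in K$, then $\ell_a(z)\ge(1-\frac12\lambda^2)\,|z|^2-n$,*
2. *if $0<s<1$ and $\langle x,z\rangle\le s|z|^2$ for all $x\in K$, then $\ell_a(z)\le(1-\frac12(1-s)^2)\,|z|^2+n$.*

PROOF. Substituting (4) in (1) shows that $u_a(z)^2$ is proportional to $e^{|z|^2}\gamma(K+z)$. This is an even function, so its unique minimizer is 0, and

$$\ell_a(z)=|z|^2+\log\gamma(K+z)-\log\gamma(K).$$

Note that $1\ge\gamma(K)\ge\gamma([-1,1]^n)\ge e^{-n}$.

If $z\in K$, then $K$ contains $-(1-\lambda)z+\lambda K$, so $K+z$ contains $\lambda z+[-1,1]^n$. For a symmetric set $A$,

$$\gamma(y+A)=e^{-|y|^2/2}\int_A\cosh\langle x,y\rangle\,\gamma(dx)\ge e^{-|y|^2/2}\,\gamma(A),$$

which proves the first claim. In the second case, $K+z$ lies in the half-space $\{y:\langle y,z\rangle\ge(1-s)|z|^2\}$, whose Gaussian measure is at most $\exp\{-\frac12(1-s)^2|z|^2\}$. □

Let $\mathcal S\subset\mathbb R^d$ consist of the $d$ coordinate vectors and their opposites. With $G$ a standard Gaussian vector in $\mathbb R^d$, set

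$$\beta_d=\frac1d\,\big(\mathbb E\|G\|_\infty\big)^2 .$$

Then $\beta_1=2/\pi$, $\beta_d<1$, and $\beta_d\le2\log(2d)/d$. The next lemma is proved in Appendix A.

**Lemma 4.2** *Fix $d\ge1$ and a rational $\varepsilon\in(0,\frac1{10})$. There is a polynomial-time map that sends each instance of an NP-hard promise problem to an integer $T$, a rational subspace $L\subset(\mathbb R^d)^T$ with orthogonal projector $\Pi$, and a point $\sigma^0\in\mathcal S^T$, such that*

$$\Big|\,\frac{|\Pi\sigma^0|}{\sqrt T}-\sqrt{\beta_d}\,\Big|\le\varepsilon ,$$

*and*

- *for a positive instance, $L$ contains a point of $\mathcal S^T$,*
- *for a negative instance, $|\Pi\sigma|\le(\sqrt{\beta_d}+4\varepsilon)\sqrt T$ for all $\sigma\in\mathcal S^T$; if $d=1$, then moreover $\sum_t|y_t|\le2\varepsilon T$ for all $y\in L\cap[-1,1]^T$.*

**Proposition 4.3** *Let $r<2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves the factor $r$. This holds even for $d=1$, $N=2$ and likelihoods of the form (4), where $K$ is a polytope whose membership test is an explicitly given linear program.*

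PROOF. Choose $\varepsilon$ such that $r(\frac12+2\varepsilon)<1-\varepsilon$, and apply Lemma 4.2 with $d=1$. Set $\Lambda=\varepsilon^{-2}$, $a=1$ and $\xi^1=-\xi^2=(\Lambda,\dots,\Lambda)$. The shuffles are the vertices of $[-\Lambda,\Lambda]^T$. Use the likelihood (4) with

$$K=\{x\in[-\Lambda,\Lambda]^T:\ \langle x,y\rangle\le2\varepsilon\Lambda T\ \text{ for all } y\in L\cap[-1,1]^T\}.$$

This symmetric polytope contains $[-2\varepsilon\Lambda,2\varepsilon\Lambda]^T$, so Lemma 4.1 applies with $\lambda=\varepsilon$. Hence every shuffle $z\in K$ satisfies

$$\ell_a(z)\ge(1-\tfrac12\varepsilon^2-\varepsilon^4)\,\Lambda^2T\ge(1-\varepsilon)\,\Lambda^2T .$$

For a negative instance, $K$ is the whole cube, so the output of the algorithm belongs to $K$.

For a positive instance, take $\sigma\in L\cap\{-1,1\}^T$. The shuffle $\Lambda\sigma$ satisfies the second condition of Lemma 4.1 with $s=2\varepsilon$, and therefore

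$$\ell_a^\bullet\le(\tfrac12+2\varepsilon-2\varepsilon^2+\varepsilon^4)\,\Lambda^2T\le(\tfrac12+2\varepsilon)\,\Lambda^2T .$$

An output that achieves the factor $r$ must then lie outside $K$. Testing whether the output belongs to $K$ thus decides the promise problem in polynomial time. □

The same threshold holds without any complexity assumption when the likelihood is a black box. A *query* asks either for $g(x)$ at a chosen point $x$, or for some number within a factor 2 of $u_a(z)$ at a chosen point $z\in E$. Queries may be adaptive, and all other computation is free.

**Proposition 4.4** *Consider a randomized algorithm that makes at most $Q$ queries and returns a shuffle $z$. For every $T$, and in each of the following cases, there are an instance and admissible answers for which the stated bound holds.*

1. *For $r<2$, with $d=1$, $N=2$ and a log-concave likelihood,*
$$\mathbb P[\ell_a(z)\le r\,\ell_a^\bullet]\le4(Q+1)\,e^{-c_rT},$$
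*where $c_r>0$ depends only on $r$.*
2. *For any finite $r$, with $d=1$, $N=2$ and a bounded likelihood, a bound of the same form holds.*
3. *For any $C\ge1$ and $N\ge2$, with $d=2$ and a log-concave likelihood,*
$$\mathbb P[u_a(z)\le C\,u_a^\bullet]\le4(Q+1)\,N^{-T}.$$

PROOF. For each target, place the $N$ particles at distinct points of the sphere of radius $h/\sqrt T$ in $\mathbb R^d$, in a fixed pattern scaled by $h$. All shuffles then have norm $h$. Let $K_0$ be the centered ball of radius $h$. For $s\in(0,1)$ and a uniformly random shuffle $\sigma$, define

$$K_\sigma=\{x\in K_0:|\langle x,\sigma\rangle|\le sh^2\},\qquad p=\max_{x\in K_0}\mathbb P[x\notin K_\sigma].$$

Use the likelihood (4) with $K=K_\sigma$. Denote by $u_\sigma$ and $u_0$ the functions $u_a$ associated with $K_\sigma$ and $K_0$. A query for $u_a(z)$ is answered by $u_0(z)$ if this is admissible, and by $u_\sigma(z)$ otherwise.

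Run the algorithm first with the exact answers for $K_0$. Its queries and its output are then independent of $\sigma$. A given likelihood value changes when $K_0$ is replaced by $K_\sigma$ with probability at most $p$. By (1) and Fubini's theorem, the nonnegative difference $u_0(z)^2-u_\sigma(z)^2$ has mean at most $p\,u_0(z)^2$. The answer $u_0(z)$ is therefore inadmissible with probability at most $4p/3$. Finally, the output lies outside $K_\sigma$ with probability at most $p$.

If none of these events occurs, the true run coincides with this one. Consequently, for some fixed $\sigma$,

$$\mathbb P[z\notin K_\sigma]\le2(Q+1)\,p . \tag{5}$$

Let $h\to\infty$ with $T$, $N$ and $s$ fixed, which does not change $p$. Since $K_\sigma$ contains the centered ball of radius $sh$, Lemma 4.1 applies with $\lambda\to0$. Uniformly over the finitely many $\sigma$ and shuffles $z\in K_\sigma$,

$$\ell_a(z)\ge(1-o(1))\,h^2,\qquad \ell_a^\bullet\le\ell_a(\sigma)\le(1-\tfrac12(1-s)^2+o(1))\,h^2 . \tag{6}$$

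*Case 1.* Choose $s$ with $r(1-\frac12(1-s)^2)<1$. By (6), for large $h$ no shuffle in $K_\sigma$ achieves the factor $r$. Hoeffding's inequality gives $p\le2e^{-s^2T/2}$, and (5) concludes.

*Case 2.* Choose $s<\min(1,1/r)$, keep $h$ fixed, and use instead

$$g(x)=\exp\{-\langle\xi^a,x\rangle+\tfrac14|x|^2\}\;1_{bK_\sigma}(x),$$

with $b$ large. The proof of (5) is unchanged, and $z_a^{\bullet\bullet}=0$ by symmetry. Now

$$\ell_a(z)=\tfrac12|z|^2+\log\Big[\frac1{\operatorname{vol}K_\sigma}\int_{K_\sigma}e^{-b\langle x,z\rangle}\,dx\Big],$$

so $\ell_a(z)/b\to\max_{x\in K_\sigma}\langle x,z\rangle$ as $b\to\infty$. The limit is $h^2$ for a shuffle in $K_\sigma$, and $sh^2$ for $z=\sigma$. The conclusion follows as in case 1.

*Case 3.* Choose $s$ so close to 1 that the $N^T$ caps $\{x\in K_0:\langle x,\sigma\rangle>sh^2\}$ are disjoint. A point of $K_0$ is then missing from at most two of the sets $K_\sigma$, so $p\le2N^{-T}$. By (6), $\ell_a(z)-\ell_a^\bullet\to\infty$ for shuffles $z\in K_\sigma$, and (5) concludes. □

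**Remark 4.5** Exhaustive search with $N^T$ queries returns a shuffle with $u_a(z)\le4u_a^\bullet$. Case 3 shows that this number of queries is optimal up to an absolute constant. In this model, the assertion of [8, Remark 5.7] is therefore correct for minimization within a constant factor. In contrast, $u_a(z)\le(u_a^\bullet)^2/u_a(z_a^{\bullet\bullet})$ is reached by rounding with no query at all, as soon as $g$ is log-concave.

## 5 Special case: linear Gaussian system

Suppose now that the observation is $Y=HX_k+V$, with $V\sim\mathcal N(0,R)$ and $R$ invertible. The function $g(x)\phi(x-\xi^a)$ is proportional to a Gaussian density, and by (1) the function $u_a$ is symmetric about the mean of this density. Hence

$$z_a^{\bullet\bullet}=\xi^a+H^*(HH^*+R)^{-1}(Y-H\xi^a), \tag{7}$$

and the loss is an explicit quadratic form, as in [8, Section 7]. Call $\ell_a(\xi^a)-\ell_a(z)$ the *gain* of the shuffle $z$. It is the logarithm of the factor by which crossover reduces $u_a^2$, compared with the auxiliary particle filter.

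**Proposition 5.1** *Fix $d\ge1$ and $\delta>0$, and consider linear Gaussian systems with rational data, $H=I$ and $N=2d$ particles. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm*

1. *achieves the factor $2-\beta_d-\delta$, or*
2. *always returns a shuffle whose gain is at least $\delta$ times the largest gain.*

PROOF. Apply Lemma 4.2 with a small $\varepsilon$. Take $a=1$ and $\xi^1=\sigma^0$, and choose the other particles so that $\{\xi_t^1,\dots,\xi_t^N\}=\mathcal S$ for every $t$. The set of shuffles is $\mathcal S^T$. Define

$$B=\varepsilon I+(1-2\varepsilon)\,\Pi,\qquad R=2(B^{-1}-I),\qquad Y=-R\,\xi^1 .$$

These data are rational and computable in polynomial time, and $R$ is positive definite. By (7), $z_a^{\bullet\bullet}=0$. The function $g^2*\phi$ is proportional to a Gaussian density with covariance $I+\frac12R=B^{-1}$. Thus (2) gives $\ell_a(z)=|z|^2-\frac12z^*Bz$, and for a shuffle $\sigma$

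$$\frac{\ell_a(\sigma)}T=1-\frac\varepsilon2-\Big(\frac12-\varepsilon\Big)\frac{|\Pi\sigma|^2}T .$$

With absolute constants in the $O(\varepsilon)$ terms, it follows that

- for every instance, $\ell_a(\xi^a)/T=1-\frac12\beta_d+O(\varepsilon)$,
- for a negative instance, $\ell_a^\bullet/T\ge1-\frac12\beta_d-O(\varepsilon)$,
- for a positive instance, $\ell_a^\bullet/T=\frac12(1+\varepsilon)$.

On a positive instance, an algorithm of either kind would return a shuffle $z$ with

$$\ell_a(z)/T\le1-\tfrac12\beta_d-\tfrac12\delta(1-\beta_d)+O(\varepsilon),$$

where $\delta\le1$ without loss of generality. For $\varepsilon$ small enough, no such shuffle exists on a negative instance. Evaluating the rational number $\ell_a(z)$ would decide the promise problem. □

**Remark 5.2** For linear Gaussian systems, the approximation threshold therefore lies in $[2-\beta_d,2]$, and it equals 2 if $d$ is unrestricted. Its exact value for a fixed $d$ is not determined here. The second statement already holds for two particles and scalar targets.

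## 6 Population size for a linear Gaussian system

The populations used so far were chosen by an adversary. In this section they are sampled from the exact filter. Conditionally on past observations, and after centering, $X_k=X^-+W$ with $X^-\sim\mathcal N(0,P)$ and $W\sim\mathcal N(0,I)$. The particles are independent copies of $X^-$, independent of the observation $Y=HX_k+V$.

Set $J=H^*(HH^*+R)^{-1}H$, so that $0\le J\le I$. By (7),

$$z_a^{\bullet\bullet}=(I-J)\,\xi^a+U\qquad\text{with}\qquad U\sim\mathcal N(0,JPJ+J),$$

where $U$ is independent of the particles. The covariance matrix of $z_a^{\bullet\bullet}$ is

$$S=(I-J)P(I-J)+JPJ+J .$$

Let $P_t$, $J_t$ and $S_t$ be the diagonal blocks associated with target $t$. Assume that, for some $c_0\in(0,1]$ and all $t$,

$$P\le c_0^{-1}I,\qquad P_t\ge c_0I,\qquad J_t\ge c_0I . \tag{8}$$

The last condition says that every direction of every target affects the observation. None of the matrices has to be block diagonal. Let $\rho_t$ be the largest eigenvalue of $P_t^{-1}S_t$, and define

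$$\alpha_t=\max\big(\tfrac d2,\rho_t\big),\qquad \Phi=\sum_{t=1}^TN^{-1/\alpha_t}.$$

**Proposition 6.1** *Assume (8) and fix $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $d$, $c_0$ and $\varepsilon$, such that the following holds with probability tending to 1 as $N\to\infty$, uniformly in $T$ and in the system. For every ancestor $a$,*

$$N^{-\varepsilon}\Phi-C\log N\le\ell_a^\bullet\le\ell_a(z_a^\circ)\le N^{\varepsilon}\Phi+C\log N , \tag{9}$$

*whereas without crossover*

$$\min_{1\le c\le N}\ell_a(\xi^c)\ge\tfrac14c_0\,dT-C\log N . \tag{10}$$

*For any weights, $\log(M^\bullet/M^{\bullet\bullet})$ and $\log(M^\circ/M^{\bullet\bullet})$ also lie between the two outer terms of (9).*

PROOF. The positive constants $c'$ and $C$ depend only on $d$, $c_0$ and $\varepsilon$, and may change from line to line. By (3), it is enough to estimate $\Delta_a$. Let

$$m_a^2=\mathbb E[\Delta_a^2\mid\xi^c,\ c\ne a].$$

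Given the other particles, $\Delta_a$ is a $\sqrt2$-Lipschitz function of the Gaussian vector $(\xi^a,z_a^{\bullet\bullet})$, whose covariance matrix is at most $CI$. By Lemma B.1 and a union bound, with probability tending to 1,

$$|\Delta_a-m_a|\le C\sqrt{\log N}\qquad\text{for all }a. \tag{11}$$

*Upper bound on $m_a$.* Split the population into two halves of nearly equal size. If the half $A$ does not contain $a$, then

$$m_a^2\le\sum_t\int\min_{c\in A}|y-\xi_t^c|^2\;\mathcal N(0,S_t)(dy).$$

Apply Lemma B.2 after multiplication by $P_t^{-1/2}$, with $p=(1-\frac14\varepsilon)/\alpha_t$. Since $1/\alpha_t\le2$, the right-hand side has mean at most $CN^{\varepsilon/2}\Phi$. Markov's inequality, used once for each half, gives $\max_am_a^2\le\frac12N^\varepsilon\Phi$ with probability tending to 1.

*Lower bound on $m_a$.* Given all the particles, $z^{\bullet\bullet}_{a,t}$ is Gaussian with covariance at least $c_0I$, so its density is bounded by $C$. With conditional probability at least $\frac12$, it is therefore at distance at least $c'N^{-1/d}$ from all the points $\xi_t^c$. Every target thus contributes at least $c'N^{-2/d}$ to $m_a^2$.

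For targets with $\rho_t>d/2$, the tails contribute more. Set $r_N^2=2(1+\frac18\varepsilon)\log N$, and call $t$ *regular* if $|P_t^{-1/2}\xi_t^c|\le r_N$ for every $c$. A given target fails to be regular with probability at most $CN^{-\varepsilon/16}$. By Markov's inequality, the regular targets carry at least half of the sum $\Phi$, with probability tending to 1.

Let $t$ be regular with $\rho_t>d/2$. Projecting on a leading eigenvector of $P_t^{-1/2}S_tP_t^{-1/2}$ gives

$$\mathbb P\big[\,|P_t^{-1/2}z^{\bullet\bullet}_{a,t}|\ge r_N+1\ \big|\ \xi^c,\ c\ne a\,\big]\ge c'N^{-(1+\varepsilon/4)/\rho_t}\ge c'N^{-1/\rho_t-\varepsilon/2}.$$

On this event, $z^{\bullet\bullet}_{a,t}$ is at distance at least $\sqrt{c_0}$ from every $\xi_t^c$ with $c\ne a$. This step uses regularity only for the particles $c\ne a$.

It remains to exclude the ancestor itself as a parent. The covariance matrix of $(\xi_t^a,z^{\bullet\bullet}_{a,t})$ is at most $CI$ and has determinant at least $c_0^{2d}$. Hence $\xi_t^a$ has a conditional density bounded by $C$ given $z^{\bullet\bullet}_{a,t}$, and it lies at distance at least $c'$ from this point with conditional probability at least $\frac12$. Such a target therefore contributes at least $c'N^{-1/\rho_t-\varepsilon/2}$ to $m_a^2$.

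Altogether, $\min_am_a^2\ge c'N^{-\varepsilon/2}\Phi$ with probability tending to 1. Combining the two bounds on $m_a$ with (11) and (3) proves (9) for large $N$.

*The remaining claims.* The Gaussian vector $z_a^{\bullet\bullet}-\xi^c$ has covariance at most $CI$, and mean square norm at least $\operatorname{tr}J\ge c_0dT$. Lemma B.1, a union bound over the $N^2$ pairs $(a,c)$, and Lemma 2.1 give (10). Finally, by (1), $\sqrt{M/M^{\bullet\bullet}}$ is a convex combination of the numbers $\exp\{\frac12\ell_a(z_a)\}$. □

**Remark 6.2** Suppose that $\alpha_t=\alpha$ for all targets, and that $N=T^\nu$ with $\nu>0$ fixed and $T\to\infty$. If $\nu<\alpha$, the second moment under optimal crossover exceeds that of the optimal kernel by a factor $\exp(T^{1-\nu/\alpha+o(1)})$. If $\nu>\alpha$, rounding is already within a polynomial factor of the optimal kernel. By (10), the auxiliary transition matrix of [8, Section 3], which uses a single parent, stays an exponential factor away until $N$ is exponential in $T$.

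**Remark 6.3** The exponent can be large. For independent scalar random walks with unit increment variance and observation noise variance $R$, the stationary filter variance satisfies $P^2+P=R$, and

$$\rho_t=\frac{1+R^2}{(1+R)^2}+\frac1{(1+R)P}\sim\frac1R\qquad\text{as }R\to0 .$$

With accurate sensors, the ideal parents lie in the tails of the particle cloud, where crossover has little to choose from.

## References

[1] László Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6(1):1–13, 1986.

[2] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] Andreas Brieden. Geometric optimization problems likely not contained in APX. *Discrete and Computational Geometry*, 28:201–209, 2002.

[4] Andreas Brieden, Peter Gritzmann, Ravindran Kannan, Victor Klee, László Lovász, and Miklós Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48:63–105, 2001.

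[5] Jop Briët, Oded Regev, and Rishi Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13(15):1–24, 2017.

[6] Sourav Chatterjee and Persi Diaconis. The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2):1099–1135, 2018.

[7] Francesca R. Crucinio and Adam M. Johansen. A divide and conquer sequential Monte Carlo approach to high dimensional filtering. arXiv:2211.14201, 2022.

[8] Audrey Cuillery and François Le Gland. Particle filters with auxiliary Markov transition. Application to crossover and to multitarget tracking. Preprint.

[9] Siegfried Graf and Harald Luschgy. *Foundations of Quantization for Probability Distributions*, volume 1730 of *Lecture Notes in Mathematics*. Springer, 2000.

[10] Venkatesan Guruswami, Prasad Raghavendra, Rishi Saket, and Yi Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12(1), 2016.

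[11] Benjamin Jourdain and Jérôme Lelong. Robust adaptive importance sampling for normal random vectors. *The Annals of Applied Probability*, 19(5):1687–1718, 2009.

[12] Michael K. Pitt and Neil Shephard. Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association*, 94(446):590–599, 1999.

[13] András Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[14] Patrick Rebeschini and Ramon van Handel. Can local particle filters beat the curse of dimensionality? *The Annals of Applied Probability*, 25(5):2809–2866, 2015.

[15] Chris Snyder, Thomas Bengtsson, and Matthias Morzfeld. Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review*, 143(11):4750–4761, 2015.

[16] Luis Úbeda-Medina, Ángel F. García-Fernández, and Jesús Grajal. Adaptive auxiliary particle filter for track-before-detect with multiple targets. *IEEE Transactions on Aerospace and Electronic Systems*, 53(5):2317–2330, 2017.

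[17] Sergio Verdú. Computational complexity of optimum multiuser detection. *Algorithmica*, 4:303–312, 1989.

[18] Wei Yi, Mark R. Morelande, Lingjiang Kong, and Jianyu Yang. A computationally efficient particle filter for multitarget tracking using an independence approximation. *IEEE Transactions on Signal Processing*, 61(4):843–856, 2013.

## A Reduction from label cover

A label cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{e,v}:\{1,\dots,m\}\to\{1,\dots,m'\}$. A labeling $(i_v)$ satisfies the edge $e=\{u,v\}$ if $\pi_{e,u}(i_u)=\pi_{e,v}(i_v)$. The following result on *smooth* label cover is due to Guruswami et al. [10], and is stated in this form in [5].

**Theorem A.1** *For every $\zeta>0$ there is an integer $D$ such that, for every $\eta>0$, there are integers $m,m'$ for which it is NP-hard to distinguish*

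- *positive instances, where some labeling satisfies all edges,*
- *negative instances, where every labeling satisfies less than a fraction $\zeta$ of the edges,*

*even among instances with the following three properties.*

1. *For each vertex $v$ and labels $i\ne j$, at most a fraction $\eta$ of the edges $e$ at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$.*
2. *Under each map $\pi_{e,v}$, every point has at most $D$ preimages.*
3. *A set of $\delta|\mathcal V|$ vertices contains at least $\frac12\delta^2|\mathcal E|$ edges.*

The linear constraints and the decoding step below follow [5]. The additions are the vector-valued variables, the extra coordinates that produce $\sigma^0$, and the estimate on $L\cap[-1,1]^T$.

PROOF OF LEMMA 4.2. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $\mathcal S$. They are centered, with covariance $I/d$. For a finite real vector $b$, set

$$\psi(b)=\mathbb E\Big\|\sum_ib(i)\,\omega_i\Big\|_\infty .$$

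Since $\mathbb E|\sum_ib(i)\omega_i|^2=|b|^2$, one has $\psi(b)\le|b|$. By the Lindeberg central limit theorem and uniform integrability, there is $\tau\in(0,\varepsilon]$, independent of the length of $b$, such that

$$\|b\|_\infty\le\tau|b|\quad\Longrightarrow\quad\big|\psi(b)-\sqrt{\beta_d}\,|b|\big|\le\varepsilon|b| . \tag{12}$$

Choose the constants in the following order, with $D$ given by Theorem A.1:

$$\theta=\tau\varepsilon,\qquad p=\frac4{(\theta\varepsilon)^2},\qquad\zeta=\frac{\varepsilon^4}{4p^2},\qquad D=D(\zeta),\qquad p'=\frac{16D^2}{(\theta\varepsilon)^2},\qquad\eta=\frac{\varepsilon^4}{8p'^2}.$$

Fix also an integer $m_0\ge\tau^{-2}$.

**Construction.** The targets are the pairs $(v,\omega)\in\mathcal V\times\mathcal S^{m+m_0}$, so $T$ is a constant multiple of $|\mathcal V|$. Call a family $b=(b_v)$ of vectors in $\mathbb R^{m+m_0}$ *admissible* if all the numbers $b_v(i)$ with $v\in\mathcal V$ and $i>m$ are equal, and if

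$$\sum_{i\in\pi_{e,u}^{-1}(j)}b_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}b_v(i)\qquad\text{for all }e=\{u,v\}\text{ and all }j. \tag{13}$$

Let $L$ be the space of the vectors $y^b$ defined by $y^b_{(v,\omega)}=\sum_ib_v(i)\,\omega_i$, with $b$ admissible. It is rational, and $\Pi$ is computable in polynomial time. With $\mathbb E_v$ denoting the average over vertices, $|y^b|^2=T\,\mathbb E_v|b_v|^2$.

Let $y^0_{(v,\omega)}=\sum_{i>m}\omega_i$. Let $\sigma^0_{(v,\omega)}$ be an element of $\mathcal S$ that has the largest inner product with this sum, ties being broken by a fixed rule. Both $y^0$ and $\sigma^0$ depend only on $(\omega_i)_{i>m}$, so they are orthogonal to every $y^b$ whose last $m_0$ coefficients vanish. Hence

$$\frac{|\Pi\sigma^0|}{\sqrt T}=\frac{\langle\sigma^0,y^0\rangle}{\sqrt T\,|y^0|}=\frac1{\sqrt{m_0}}\;\mathbb E\Big\|\sum_{i>m}\omega_i\Big\|_\infty,$$

which is within $\varepsilon$ of $\sqrt{\beta_d}$ by (12).

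**Positive instances.** Let $b_v$ be the indicator of the label $i_v$ in a labeling that satisfies all edges. Then $b$ is admissible, and $y^b_{(v,\omega)}=\omega_{i_v}\in\mathcal S$.

**Negative instances.** For an admissible $b$, define

$$\mathcal V'=\{v:\ \varepsilon\le|b_v|\le1/\varepsilon\ \text{ and }\ \|b_v\|_\infty>\tau|b_v|\}.$$

The claim is that $|\mathcal V'|<\varepsilon^2|\mathcal V|$. Suppose otherwise. For $v\in\mathcal V'$, some coefficient has modulus larger than $\tau|b_v|\ge\theta$. Its index is at most $m$, because each of the last $m_0$ coefficients has modulus at most $|b_v|/\sqrt{m_0}\le\tau|b_v|$. Introduce the lists

$$I_v=\{i\le m:|b_v(i)|\ge\theta/2\},\qquad I'_v=\{i\le m:|b_v(i)|\ge\theta/(4D)\},$$

which have at most $p$ and $p'$ elements respectively.

Call an edge $e$ inside $\mathcal V'$ *good* if $\pi_{e,v}$ is injective on $I'_v$ at both of its endpoints. By property 1, at most $2p'^2\eta|\mathcal E|=\frac14\varepsilon^4|\mathcal E|$ edges inside $\mathcal V'$ are not good. By property 3, at least $\frac14\varepsilon^4|\mathcal E|$ edges are therefore good.

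Let $e=\{u,v\}$ be good. Take $i$ with $|b_u(i)|>\theta$, and set $j=\pi_{e,u}(i)$. On each side of (13), at most one index belongs to the longer list, and by property 2 the other indices contribute at most $\theta/4$ in modulus. The left-hand side thus has modulus larger than $3\theta/4$. It follows that some $i'\in\pi_{e,v}^{-1}(j)$ has $|b_v(i')|\ge\theta/2$.

Now label each $v\in\mathcal V'$ independently and uniformly from $I_v$. Every good edge is satisfied with probability at least $p^{-2}$. Some labeling then satisfies a fraction at least $\zeta$ of the edges, a contradiction. This proves the claim.

To bound $|\Pi\sigma|$, normalize $b$ so that $\mathbb E_v|b_v|^2=1$, that is $|y^b|=\sqrt T$. For $\sigma\in\mathcal S^T$,

$$\frac1T\langle\sigma,y^b\rangle\le\mathbb E_v\,\psi(b_v).$$

By (12), the vertices with $\|b_v\|_\infty\le\tau|b_v|$ contribute at most $\sqrt{\beta_d}+\varepsilon$ to this average. Those with $|b_v|<\varepsilon$ contribute at most $\varepsilon$, and so do those with $|b_v|>1/\varepsilon$. The remaining vertices form $\mathcal V'$, and they contribute at most $\varepsilon$ by the claim and the Cauchy–Schwarz inequality. Taking the supremum over $b$ gives $|\Pi\sigma|\le(\sqrt{\beta_d}+4\varepsilon)\sqrt T$.

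Finally, let $d=1$ and $y^b\in[-1,1]^T$. Then $\|b_v\|_1\le1$ for every $v$, and so $|b_v|^2\le\|b_v\|_\infty\le1$. A vertex outside $\mathcal V'$ satisfies either $|b_v|<\varepsilon$ or $|b_v|^2\le\tau|b_v|$, hence $|b_v|\le\varepsilon$ in both cases. The claim was proved without any normalization of $b$, so

$$\frac1T\sum_t|y_t^b|\le\mathbb E_v|b_v|\le\varepsilon+\varepsilon^2\le2\varepsilon .\qquad\square$$

## B Gaussian computations

**Lemma B.1** *Let $f$ be a nonnegative $\Lambda$-Lipschitz function of a standard Gaussian vector. For every $r>0$,*

$$\mathbb P\big[\,|f-(\mathbb Ef^2)^{1/2}|>\Lambda(1+r)\,\big]\le2e^{-r^2/2}.$$

PROOF. The Gaussian concentration and Poincaré inequalities [2] state that $\mathbb P[|f-\mathbb Ef|>\Lambda r]\le2e^{-r^2/2}$ and $\operatorname{var}f\le\Lambda^2$. The second gives $0\le(\mathbb Ef^2)^{1/2}-\mathbb Ef\le\Lambda$. □

**Lemma B.2** *Let $G_1,\dots,G_N$, with $N\ge2$, be independent standard Gaussian vectors in $\mathbb R^d$. Let $Z$ be an independent centered Gaussian vector with covariance at most $\rho I$. If $0<p\le2/d$ and $p\rho\le1-\delta$ for some $\delta>0$, then*

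$$\mathbb E\min_i|Z-G_i|^2\le C\,(1+\rho)\,N^{-p},$$

*where $C$ depends only on $d$ and $\delta$.*

PROOF. There is $c>0$, depending only on $d$, such that

$$\mathbb P[|z-G_1|\le r]\ge c\,r^d\,e^{-|z|^2/2}\qquad\text{for all }z\text{ and all }r\le1 .$$

This is clear for $|z|<1$. For $|z|\ge1$, the ball of radius $r$ around $z$ contains a ball of radius $r/2$ whose points all have norm at most $|z|$.

Fix $z$, and set $D(z)=\min_i|z-G_i|$ and $\lambda=Ne^{-|z|^2/2}$. Then

$$\mathbb E\min(D(z),1)^2\le\int_0^12r\,e^{-c\lambda r^d}\,dr\le C\min(1,\lambda^{-2/d})\le C\lambda^{-p}.$$

On the event $D(z)>1$, bound $D(z)$ by $|z-G_1|$, and use that the other $N-1$ points are at distance more than 1 from $z$. This gives

$$\mathbb E\big[D(z)^2\,1_{D(z)>1}\big]\le(d+|z|^2)\,e^{-c\lambda/2}\le C(d+|z|^2)\,\lambda^{-p}.$$

It remains to integrate over $z$, using

$$\mathbb E\big[(d+|Z|^2)\,e^{p|Z|^2/2}\big]\le\delta^{-d/2}\,d\,(1+\rho/\delta).\qquad\square$$
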